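\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\AK}{\mathcal{A}^{\mathrm{kNN}}}

\begin{document}

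\title{Sharp uniform rates for Laplacians of directed kNN graphs with vanishing densities on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ points be drawn independently from a density $p$ on a smooth compact $d$-dimensional submanifold of $\R^m$ without boundary. Gu\'erin, Nguyen and Tran proved that, when $p$ is $\cC^2$ and bounded away from zero, the Laplacian of the directed $k$NN graph, normalized by the $k$NN radius, converges uniformly. Their best rate is $n^{-1/(d+4)}$ up to logarithms. We determine what happens when $p$ may vanish. The convergence persists under the same condition on $k$, but the bound $(k/n)^{1/d}$ on the bias becomes $(k/n)^{1/(d+2)}$. For an explicit density with a Lipschitz gradient and a single zero, the best rate is exactly $(\log n/n)^{d/(d^2+6d+4)}$. The worst-case exponent is found for every H\"older regularity $s>1$. We then compute the minimax rate over all Laplacians whose weights at a point are dilation-homogeneous functions of the distances to its $k\le n^{1-\varepsilon}$ nearest neighbors. For $k$ above the consistency threshold, this rate has three regimes, and it is always slower, by a power of $n$, than the rate obtained with a fixed window.
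\end{abstract}

\noindent\textit{MSC2020 subject classifications:} 62G05, 62C20, 60F15, 05C81.

\medskip
\noindent\textit{Key words and phrases:} graph Laplacian, $k$-nearest neighbors, vanishing density, minimax lower bound, scale invariance, Laplace--Beltrami operator.

\section{Introduction}

Let $\cM\subset\R^m$ be a smooth compact submanifold of dimension $d\ge1$, without boundary, and let $\mu$ be its volume measure. The points $X_1,X_2,\dots$ are drawn independently from a probability measure $P=p\,\mu$. For $x\in\cM$, rank $X_1,\dots,X_n$ by increasing Euclidean distance to $x$, ties being broken by the index. Write $X_{(j)}(x)$ for the $j$-th point and $R_j(x)$ for its distance to $x$. This article compares the Laplacian of the directed $k$-nearest neighbor graph,
\begin{equation}\label{eq:knn}
\AK_{n,k}f(x):=\frac1{nR_k(x)^{d+2}}\sum_{j=1}^k\big(f(X_{(j)}(x))-f(x)\big),\qquad x\in\cM,
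\end{equation}
with the diffusion operator
\[
\cA f:=c_0\Big(\langle\nabla_\cM p,\nabla_\cM f\rangle+\frac12\,p\,\Delta_\cM f\Big),
\qquad c_0:=\frac1d\int_{\{w\in\R^d:\,|w|<1\}}|w|^2\,\dd w .
\]

Gu\'erin, Nguyen and Tran \cite[Th.~1.3]{GNT} assume that $p\in\cC^2$, that $p\ge p_{\min}>0$, and that
\begin{equation}\label{eq:condk}
\frac{k_n}n\to0,\qquad \frac1n\Big(\frac n{k_n}\Big)^{1+2/d}\log\frac n{k_n}\to0 .
\end{equation}
They obtain, almost surely and for $f\in\cC^3(\cM)$,
\begin{equation}\label{eq:GNT}
\sup_{x\in\cM}\big|\AK_{n,k_n}f(x)-\cA f(x)\big|
=O\bigg(\sqrt{\frac{\log(n/k_n)}{k_n}}\Big(\frac n{k_n}\Big)^{1/d}+\Big(\frac{k_n}n\Big)^{1/d}\bigg).
\end{equation}
(Their operator counts all the points tied at distance $R_k(x)$; see Remark \ref{rem:ties}.) Their theorem for a fixed window \cite[Th.~1.1]{GNT} leads to the same rate $n^{-1/(d+4)}$, up to logarithms, but it needs no lower bound on $p$. Since nearest neighbor graphs are used precisely to cope with uneven densities, one may hope to remove $p_{\min}$ from \eqref{eq:GNT} too. We show that it can be removed for the convergence and not for the rate, and we find the exact loss.

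For $s>0$, put $\ell=\lceil s\rceil-1$. Consider the functions on $\R^m$ that have bounded derivatives up to order $\ell$, those of order $\ell$ being $(s-\ell)$-H\"older. Let $\cH^s$ be the space of their restrictions to $\cM$, with the quotient norm $\|\cdot\|_s$. Thus $\cC^2(\cM)\subset\cH^2$, and $\cH^s\subset\cC^2(\cM)$ for $s>2$.

\begin{assump}\label{hyp:p}
The density satisfies $\|p\|_s\le\Lambda$ for some $s>1$ and $\Lambda<\infty$. It is allowed to vanish, even on open sets.
\end{assump}

The size of an operator $\cL$ is measured by
\[
\|\cL\|:=\sup_{f\in\cF}\sup_{x\in\cM}|\cL f(x)|,\qquad \cF:=\{f:\|f\|_{s+1}\le1\}.
\]
The setting of \cite{GNT} corresponds to $s=2$. The rates are expressed with
\begin{gather*}
v_{n,k}:=\sqrt{\frac{\log n}k}\Big(\frac nk\Big)^{1/d},\qquad
\beta(s):=\frac{s-1}{d+s},\qquad
\alpha(s):=\frac{d(s-1)}{d^2+3ds+2s},\\
s_d:=\min\Big(4,\,3+\frac2d\Big),\qquad \sigma:=\min(s,s_d).
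\end{gather*}

\begin{theorem}[Convergence without a lower bound on the density]\label{th:upper}
Under Assumption \ref{hyp:p}, there are $C$ and $n_0$, depending only on $\cM$, $s$ and $\Lambda$, such that for $n\ge n_0$, with probability at least $1-n^{-2}$,
\[
\big\|\AK_{n,k}-\cA\big\|\le C\bigg(v_{n,k}+\Big(\frac kn\Big)^{\beta(\sigma)}\bigg)
\qquad\text{for all }k\in[\log^2n,\,n].
\]
\end{theorem}

One zero of the density is enough for both terms to be attained, for all $k$ at once.

\begin{theorem}[Optimality]\label{th:lower}
For every $\cM$ and every $s>1$, there are a density $p\in\cH^s$ vanishing at exactly one point, a function $f\in\cC^\infty(\cM)$ and $c>0$ such that, almost surely, for $n$ large enough,
\[
\sup_{x\in\cM}\big|\AK_{n,k}f(x)-\cA f(x)\big|\ge c\bigg(v_{n,k}+\Big(\frac kn\Big)^{\beta(\sigma)}\bigg)
\qquad\text{for all }k\in[\log^2n,\,cn].
\]
If $s>s_d$, the density is of class $\cC^\infty$.
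\end{theorem}

\begin{corollary}\label{cor}
\begin{itemize}
\item[i.] Under Assumption \ref{hyp:p} and \eqref{eq:condk}, $\|\AK_{n,k_n}-\cA\|\to0$ almost surely.
\item[ii.] For the pair $(p,f)$ of Theorem \ref{th:lower}, the minimum of the uniform error over $k\in[\log^2n,cn]$ is almost surely of exact order $(\log n/n)^{\alpha(\sigma)}$.
\item[iii.] The bound \eqref{eq:GNT} holds for all densities in $\cH^s$, all $f\in\cC^\infty(\cM)$ and all $(k_n)$ satisfying \eqref{eq:condk} if and only if $d\ge2$ and $s\ge 2d/(d-1)$. In particular, on every $\cM$ it fails for some density of class $\cC^2$.
\end{itemize}
\end{corollary}

For $s=2$, the exponent $1/(d+4)$ is thus replaced by $d/(d^2+6d+4)$. In dimensions $1$, $2$ and $3$, the values $1/5$, $1/6$ and $1/7$ become $1/11$, $1/10$ and $3/31$. The reason is that the two errors occur at different places. The fluctuations are largest where $p$ is of order one and the window has radius $(k/n)^{1/d}$. The bias is largest near a zero of $p$, where the radius reaches $(k/n)^{1/(d+2)}$. Smoother densities do better only up to the regularity $s_d$. For $\cC^\infty$ densities, the worst-case exponent is $2d/(d^2+8d+4)$ if $d\ge2$, and $1/7$ if $d=1$.

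Limits of $k$NN Laplacians were identified by Ting, Huang and Jordan \cite{THJ}. For symmetrized graphs, rates were proved by Calder and Garc\'ia Trillos \cite{CGT} and by Cheng and Wu \cite{CW}. Cheng, Tan and Wu \cite{CTW} reached the pointwise rate $n^{-2/(d+6)}$, up to logarithms, for smooth kernels and $p\in\cC^3$. All these rates assume $p\ge p_{\min}>0$. The benefits of a variable window at low density shown in \cite{BH,CW} concern other normalizations of the Laplacian, and do not conflict with our results on \eqref{eq:knn}. In density estimation, the large bias of nearest neighbor windows at low density goes back to Mack and Rosenblatt \cite{MR}. Zhao and Lai \cite{ZL} obtain uniform rates for that problem when the Hessian of $p$ decays with $p$. We impose no relation of this kind.

It is natural to try to repair the loss by changing the weights. The property of \eqref{eq:knn} that we retain is that it involves no unit of length.

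\begin{definition}\label{def:rule}
A \emph{scale-free rule with $k$ neighbors} is a family of real Borel functions $W_j(x,\rho)$, $1\le j\le k$, of $x\in\cM$ and $\rho\in\R_+^k$, such that
\[
W_j(x,\lambda\rho)=\lambda^{-d-2}\,W_j(x,\rho)\qquad\text{for all }\lambda>0 .
\]
With $\bR(x):=(R_1(x),\dots,R_k(x))$, its Laplacian is
\[
\cL^Wf(x):=\sum_{j=1}^kW_j\big(x,\bR(x)\big)\big(f(X_{(j)}(x))-f(x)\big).
\]
\end{definition}

The rule may depend on $n$, $\cM$ and $s$, and its weights may be negative. Examples are \eqref{eq:knn} with an arbitrary kernel of $R_j/R_k$ inserted in the sum, and linear combinations of such operators over several numbers of neighbors. So are windows selected from $\bR(x)$ by a criterion that commutes with dilations, such as prescribing the entropy of the weights. Symmetrized graphs are not covered, because their weights also use the radii at the neighbors of $x$. Put
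\begin{equation}\label{eq:delta}
\delta_n^*:=\Big(\frac{\log n}n\Big)^{\alpha(s)},\qquad
\delta_{n,k}:=\max\Big\{v_{n,k},\ \min\Big\{\delta_n^*,\ v_{n,k}^{\,2(s-1)/(d+2s)}\Big\}\Big\}.
\end{equation}

\begin{theorem}[Minimax rate of scale-free Laplacians]\label{th:minimax}
Fix $s>1$, $\varepsilon\in(0,1)$, and $\Lambda$ larger than a constant depending on $\cM$ and $s$. There are $c,C>0$ and $n_0$ such that the following holds whenever $n\ge n_0$, $k\le n^{1-\varepsilon}$ and $v_{n,k}\le1$.
\begin{itemize}
\item[i.] For every scale-free rule $W$ with $k$ neighbors, there is a $\cC^\infty$ density with $\|p\|_s\le\Lambda$ for which
\[
\Prob\big(\|\cL^W-\cA\|\ge c\,\delta_{n,k}\big)\ge\tfrac16 .
\]
\item[ii.] There is a scale-free rule $W$ with $k$ neighbors, nonnegative if $s\le3$, such that for every density with $\|p\|_s\le\Lambda$,
\[
\Prob\big(\|\cL^W-\cA\|\le C\,\delta_{n,k}\big)\ge1-n^{-2}.
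\]
\end{itemize}
\end{theorem}

For $s=2$, the three regimes are
\[
\delta_{n,k}=
\begin{cases}
v_{n,k}&\text{if }k/n\le(\delta_n^*)^{d+2},\\
\delta_n^*=(\log n/n)^{d/(d^2+6d+4)}&\text{if }(\delta_n^*)^{d+2}\le k/n\le(\delta_n^*)^2,\\
(\log n/n)^{1/(d+4)}\,(n/k)^{(d+2)/(d^2+4d)}&\text{if }k/n\ge(\delta_n^*)^2 .
\end{cases}
\]
In the first two, the unweighted operator \eqref{eq:knn} with a suitable number $k'\le k$ of neighbors is already optimal. In the second one, which spans a polynomial range of $k$, additional neighbors bring nothing. In the third one, it is optimal to use a small multiple of $R_k(x)$ as the window. For every $s$, the rate $\delta_{n,k}$ exceeds by a power of $n$ the rate $(\log n/n)^{(s-1)/(d+2s)}$ that a fixed window attains on the same class (Remark \ref{rem:cap}).

Section \ref{sec:outline} reduces Theorem \ref{th:upper} to a deterministic and a statistical estimate. After the geometric preliminaries of Section \ref{sec:geom}, these are proved in Sections \ref{sec:det} and \ref{sec:stat}. Section \ref{sec:lower} contains the proofs of Theorem \ref{th:lower} and Corollary \ref{cor}, and Section \ref{sec:minimax} that of Theorem \ref{th:minimax}.

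\begin{notation}
The Euclidean norm is $|\cdot|$. The sets $B(x,r)$ and $\bar B(x,r)$ are the intersections of $\cM$ with the open and closed Euclidean balls, and $P_n$ is the empirical measure. When $k$ is given, $t:=k/n$, so that $v_{n,k}^2=\log n/(nt^{1+2/d})$. The positive constants $c,C$ may change from line to line. They never depend on $n$, $k$, $x$, the radius, $f\in\cF$ or the rule $W$. We write $a\asymp b$ for $ca\le b\le Ca$.
\end{notation}

\section{Scheme of the proof of Theorem \ref{th:upper}}\label{sec:outline}

For $r>0$, introduce
\[
\cA_rf(x):=\frac1{r^{d+2}}\int_{B(x,r)}(f-f(x))\,\dd P,\qquad
\cA_{r,n}f(x):=\frac1{r^{d+2}}\int_{B(x,r)}(f-f(x))\,\dd P_n .
\]
As in \cite{GNT}, the random window is handled by estimates that are uniform in $r$. Here, however, $R_k(x)$ need not even tend to zero. We separate narrow and wide windows at the radius
\[
r_t:=\frac{r_0}2\,t^{1/(d+s)},
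\]
where $r_0\le1$ is the constant of Lemma \ref{lem:chart}. A narrow window has a small bias. A wide window can only occur where the limit itself is small. This is the content of the first proposition, proved in Section \ref{sec:det}.

\begin{proposition}[Deterministic estimates]\label{prop:det}
Under Assumption \ref{hyp:p}, let $t\in(0,1]$, $f\in\cF$, $x\in\cM$ and $r>0$ be such that $P(B(x,r))\le2t$.
\begin{itemize}
\item[i.] If $r\ge r_t$, then $|\cA f(x)|\le Ct^{\beta(s)}$.
\item[ii.] If $r<r_t$ and $s\le s_d$, then $|\cA_rf(x)-\cA f(x)|\le Ct^{\beta(s)}$.
\end{itemize}
\end{proposition}

The second proposition is proved in Section \ref{sec:stat}. The function $f_0$ will only be used for Theorem \ref{th:lower}.

\begin{proposition}[Statistical estimates]\label{prop:stat}
Under Assumption \ref{hyp:p}, fix $f_0\in\cC^\infty(\cM)$. For $n$ large, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which the following holds for all $x\in\cM$, $f\in\cF$ and $k\in[\frac12\log^2n,n]$, with $R=R_k(x)$.
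\begin{itemize}
\item[i.] $P(B(x,R))\le2t$, \ $P(\bar B(x,R))\ge t/2$ \ and \ $R\ge ct^{1/d}$.
\item[ii.] For $(\log n/n)^{1/d}\le r<r_0$,
\[
|\cA_{r,n}f(x)-\cA_rf(x)|\le C\bigg(\sqrt{\frac{\log n}{nr^{d+2}}}+r^{s-1}\bigg).
\]
\item[iii.] If $R<r_0$, then
\[
|\AK_{n,k}f(x)-\cA_Rf(x)|\le C(v_{n,k}+R^{s-1}),\qquad
|\AK_{n,k}f_0(x)-\cA_Rf_0(x)|\le Cv_{n,k}.
\]
\end{itemize}
The constants and the threshold on $n$ depend only on $\cM$, $s$, $\Lambda$ and $f_0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The spaces $\cH^s$ and $\cH^{s+1}$ embed continuously in $\cH^\sigma$ and $\cH^{\sigma+1}$, so we may assume $s=\sigma\le s_d$. We work on $\Omega_n$, with $f_0=0$. Proposition \ref{prop:det} then applies to $r=R=R_k(x)$.

If $R\ge r_t$, each of the $k$ terms of the sum in \eqref{eq:knn} is at most $CR$ in absolute value. Hence
\begin{equation}\label{eq:trivial}
|\AK_{n,k}f(x)|\le\frac{Ct}{R^{d+1}}\le\frac{Ct}{r_t^{d+1}}\le Ct^{\beta(s)},
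\end{equation}
and $|\cA f(x)|$ obeys the same bound. If $R<r_t$, then
\begin{align*}
|\AK_{n,k}f(x)-\cA f(x)|&\le|\AK_{n,k}f(x)-\cA_Rf(x)|+|\cA_Rf(x)-\cA f(x)|\\
&\le C\big(v_{n,k}+r_t^{s-1}+t^{\beta(s)}\big),
\end{align*}
and $r_t^{s-1}\le t^{\beta(s)}$.
\end{proof}

\section{Some geometric preliminaries}\label{sec:geom}

\subsection{Charts preserving the distance to the origin}

We use a uniform version of the Morse lemma for the function $y\mapsto|y-x|^2$.

\begin{lemma}\label{lem:chart}
There are $r_0\in(0,1]$ and, for each $x\in\cM$, a smooth diffeomorphism $y_x$ from $\{w\in\R^d:|w|<r_0\}$ onto $B(x,r_0)$ such that, uniformly in $x$:
\begin{itemize}
\item[i.] the derivatives of each order of $y_x$ and of $y_x^{-1}$ are bounded;
\item[ii.] $|y_x(w)-x|=|w|$;
\item[iii.] $y_x(w)=\exp_x(w)+O(|w|^3)$, for an isometric identification of $T_x\cM$ with $\R^d$;
\item[iv.] in this chart, $\mu$ has a density $J_x(w)=1+O(|w|^2)$, with $\frac12\le J_x\le2$.
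\end{itemize}
\end{lemma}

\begin{proof}
By compactness, in a ball of fixed radius around $x$ the manifold is a graph $z\mapsto x+z+\Phi(z)$ over $T_x\cM$, where $\Phi$ is normal-valued and has uniformly bounded derivatives of each order. If $\mathrm{II}$ is the second fundamental form at $x$, then
\[
\Phi(z)=\tfrac12\mathrm{II}(z,z)+O(|z|^3),\qquad \exp_x(z)=x+z+\tfrac12\mathrm{II}(z,z)+O(|z|^3).
\]
The volume element is $\det(I+D\Phi^TD\Phi)^{1/2}=1+O(|z|^2)$.

Write $\Phi(z)=N(z)z$ with $N(z)=\int_0^1D\Phi(uz)\,\dd u=O(|z|)$, and set
\[
w:=\big(I+N(z)^TN(z)\big)^{1/2}z .
\]
Then $|w|^2=|z|^2+|\Phi(z)|^2$, which is ii. The map $z\mapsto w$ is smooth, with $w=z+O(|z|^3)$ and differential $I+O(|z|^2)$. It is therefore invertible on a ball of fixed radius, and i, iii and iv follow.
\end{proof}

In the chart $y_x$, the measure $P$ has the density
\[
q_x:=(p\circ y_x)\,J_x\ge0 .
\]
Its H\"older norm of order $s$ is bounded uniformly in $x$, and $q_x(0)=p(x)$, $\nabla q_x(0)=\nabla_\cM p(x)$. Spheres centered on $\cM$ with radius less than $r_0$ are $P$-null, and $P(\bar B(x,r))\le Cr^d$ for all $r>0$.

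We fix a smooth radial function $\chi:\R^d\to[0,1]$, equal to $1$ on $\{|w|\le r_0/2\}$ and compactly supported in $\{|w|<r_0\}$. A function of $w$ with compact support in $\{|w|<r_0\}$ is identified with a function on $\cM$ through $y_x$ and extension by zero.

\subsection{Derivatives of a nonnegative density}

The second part of the next lemma is an inequality of the type found by Glaeser \cite{Gla} and by Fefferman and Phong \cite{FP}.

\begin{lemma}\label{lem:deriv}
Let $r<r_0$ and $t>0$ satisfy $P(B(x,r))\le2t$ and $r^{d+s}\le t$. Then
\begin{equation}\label{eq:deriv}
|D^jq_x(0)|\le C\,t\,r^{-d-j}\qquad\text{for all integers }0\le j<s .
\end{equation}
If moreover $3<s\le4$, then
\begin{equation}\label{eq:glaeser}
\max_{0\le j\le3}|D^jq_x(0)|\le C\Big(\frac t{r^{d+2}}\Big)^{(s-3)/(s-2)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be the Taylor polynomial of $q_x$ at $0$ of degree $\lceil s\rceil-1$. Since $q_x\ge0$, we have $|T|\le q_x+Cr^s$ on $\{|w|<r\}$. The mean of $|T|$ on this ball is thus at most $C(tr^{-d}+r^s)\le Ctr^{-d}$. The equivalence of norms on polynomials of bounded degree, applied to $T(r\,\cdot)$, gives \eqref{eq:deriv}.

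For \eqref{eq:glaeser}, put $u=t/r^{d+2}$ and $\ell=u^{1/(s-2)}$. The hypothesis $r^{d+s}\le t$ means that $\ell\ge r$. If $\ell\ge r_0$, the claim follows from the boundedness of the derivatives. Otherwise $u<1$, and \eqref{eq:deriv} gives
\[
|D^jq_x(0)|\le Cu\,\ell^{2-j}\le Cu\qquad(j\le2),
\]
which settles these orders. Let $e$ be a unit vector. Up to replacing $e$ by $-e$, we have $D^3q_x(0)(e,e,e)\le0$, and then
\[
0\le q_x(\ell e)\le Cu\ell^2-\frac{\ell^3}6\,|D^3q_x(0)(e,e,e)|+C\ell^s .
\]
As $u\ell^2=\ell^s$, polarization yields $|D^3q_x(0)|\le C\ell^{s-3}$.
\end{proof}

\section{Deterministic approximations of $\cA$}\label{sec:det}

\subsection{Expansion of the bias}

\begin{lemma}\label{lem:bias}
Under Assumption \ref{hyp:p}, uniformly in $f\in\cF$, $x\in\cM$ and $r<r_0$,
\[
\cA_rf(x)=\cA f(x)+\sum_{2\le j<(s+1)/2}b_j(f,x)\,r^{2j-2}+O(r^{s-1}).
\]
Here $b_j(f,x)$ is the integral over the unit ball of the term of degree $2j$ in the expansion of $(f\circ y_x-f(x))\,q_x$ at $0$. It satisfies $|b_j(f,x)|\le C\max_{i\le2j-1}|D^iq_x(0)|$.
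\end{lemma}

\begin{proof}
Let $F=f\circ y_x-f(x)$, so that $\cA_rf(x)=r^{-d-2}\int_{|w|<r}Fq_x\,\dd w$. The functions $F$ and $q_x$ differ from their Taylor polynomials by $O(|w|^{s+1})$ and $O(|w|^s)$ respectively, and $F=O(|w|)$. Hence $Fq_x$ equals the product of these polynomials, truncated to the degrees less than $s+1$, up to $O(|w|^{s+1})$.

There is no constant term, and the terms of odd degree integrate to zero. The term of degree two is
\[
\langle\nabla F(0),w\rangle\langle\nabla q_x(0),w\rangle+\tfrac12\,q_x(0)\,D^2F(0)(w,w).
\]
By Lemma \ref{lem:chart} iii, $\nabla F(0)=\nabla_\cM f(x)$ and $\Delta F(0)=\Delta_\cM f(x)$, so this term contributes $\cA f(x)$. The bound on $b_j$ holds because $F(0)=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:det}}

If $r\ge r_t$, then $P(B(x,r_t))\le2t$, and \eqref{eq:deriv} at the radius $r_t$ gives
\[
|\cA f(x)|\le C\big(q_x(0)+|\nabla q_x(0)|\big)\le Ct\,r_t^{-d-1}\le Ct^{\beta(s)} .
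\]

Now let $r<r_t$. The remainder in Lemma \ref{lem:bias} is at most $Ct^{\beta(s)}$, and the sum is empty if $s\le3$. If $3<s\le s_d$, the sum reduces to the term $j=2$. With $\gamma=(s-3)/(s-2)$, Inequality \eqref{eq:glaeser} gives
\[
|b_2(f,x)|\,r^2\le C\,t^\gamma\,r^{2-(d+2)\gamma}.
\]
The exponent of $r$ is nonnegative exactly when $s\le3+2/d$. We may therefore replace $r$ by $t^{1/(d+s)}$, and the right-hand side becomes $Ct^{\beta(s)}$. \hfill$\Box$

\section{Control of the statistical error}\label{sec:stat}

\subsection{A bound from the Vapnik--Chervonenkis theory}

We rely on the same two results as \cite{GNT}: the moment bound of Gin\'e and Guillou \cite[Prop.~2.1]{GG}, and Talagrand's inequality in the form of Massart \cite[Th.~3]{Mas}. Together they give the following statement.

\begin{theorem}[\cite{GG,Mas}]\label{th:VC}
Let $\mathcal K$ be a VC-subgraph class of functions bounded by $1$, jointly Borel in the variable and in a finite-dimensional parameter. Assume that $\int g^2\,\dd P\le\varsigma^2$ for all $g\in\mathcal K$, with $1/n\le\varsigma^2\le1$ and $n\ge2$. Then, with probability at least $1-n^{-3}$,
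\[
\sup_{g\in\mathcal K}\Big|\int g\,\dd(P_n-P)\Big|\le C\bigg(\varsigma\sqrt{\frac{\log n}n}+\frac{\log n}n\bigg),
\]
where $C$ depends only on the VC index.
\end{theorem}

Let $V$ be the finite-dimensional space spanned by $f_0$ and by the polynomials on $\R^m$ of degree less than $s+1$. Consider the functions $\varphi\ind_B$, where $B$ is an open or closed ball, $\varphi\in V$ and $\sup_B|\varphi|\le1$. Their subgraphs are fixed Boolean combinations of sets from VC classes, so they form a VC-subgraph class \cite[Sec.~2.6]{VW}.

We apply Theorem \ref{th:VC} to the subclasses defined by $P(B)\le\min(1,2^j/n)$, for $0\le j\le\lceil\log_2n\rceil$. This provides an event $\Omega_n$ of probability at least $1-n^{-2}$ on which, for all balls $B$ and all $\varphi\in V$,
\begin{equation}\label{eq:VC}
\Big|\int_B\varphi\,\dd(P_n-P)\Big|\le C\sup_B|\varphi|\bigg(\sqrt{\frac{P(B)\log n}n}+\frac{\log n}n\bigg).
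\end{equation}

\subsection{Proof of Proposition \ref{prop:stat}}

With $\varphi=1$, \eqref{eq:VC} yields $|P_n(B)-P(B)|\le\frac14P(B)+C\log n/n$. Moreover,
\[
P_n(B(x,R))\le t\le P_n(\bar B(x,R)),
\]
and $\log n/n=o(t)$. This proves the first two claims of i. The third one follows from $P(\bar B(x,R))\le CR^d$.

For a ball $B$ whose radius $r$ is as in ii, the bracket in \eqref{eq:VC} is at most $C\sqrt{r^d\log n/n}$, and $P_n(B)\le Cr^d$. Taylor's formula in $\R^m$ gives
\[
f(y)-f(x)=\varphi(y)+O(|y-x|^{s+1}),
\]
where $\varphi\in V$ and $|\varphi|\le Cr$ on $B(x,r)$. By \eqref{eq:VC}, the contribution of $\varphi$ to $\cA_{r,n}f(x)-\cA_rf(x)$ is at most $C\sqrt{\log n/(nr^{d+2})}$. That of the remainder is at most $Cr^{s-1}$. This is ii. For $f_0$ there is no remainder, since $f_0-f_0(x)\in V$.

Finally, let $R<r_0$. By i, we have $nR^d\ge ck\ge\log n$ and $\sqrt{\log n/(nR^{d+2})}\le Cv_{n,k}$. The quantities $\AK_{n,k}f(x)$ and $\cA_{R,n}f(x)$ differ only through points at distance exactly $R$ from $x$. This sphere is $P$-null. Applying \eqref{eq:VC} to the closed and to the open ball, we see that its $P_n$-mass is at most $C\sqrt{R^d\log n/n}$. These points thus contribute at most $Cv_{n,k}$, for $f$ as well as for $f_0$, and iii follows. \hfill$\Box$

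\begin{remark}\label{rem:ties}
The last argument does not depend on how many tied points are counted. The operator of \cite{GNT}, which counts them all, therefore differs from \eqref{eq:knn} by $O(v_{n,k})$ wherever $R_k(x)<r_0$. The proof of Theorem \ref{th:lower} applies to it unchanged. If $p$ vanishes on an open set, then $R_k(x)$ can be large, and a large sphere can carry positive mass. This is why we keep exactly $k$ neighbors.
\end{remark}

\section{Lower bounds for $k$NN Laplacians}\label{sec:lower}

\subsection{Fluctuations given the distances}

The following lemma serves for both Theorem \ref{th:lower} and Theorem \ref{th:minimax}. Fix $c',\gamma>0$. Let $B_i=B(x_i,a)$ be finitely many disjoint balls on which $c'\le p\le1/c'$. Let $f_i$ be functions with $\|f_i\|_2\le1/c'$ and $|\nabla_\cM f_i(x_i)|\ge c'$. The $\sigma$-field $\cG$ records, for each $j\le n$, which ball contains $X_j$, if any, and the distance from $X_j$ to the center of that ball.

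\begin{lemma}\label{lem:fluct}
Let $D_i$ be real numbers, and let
\[
Z_i=\sum_{j:\,X_j\in B_i}\omega_j\,\big(f_i(X_j)-f_i(x_i)\big)
\]
with $\cG$-measurable weights $\omega_j$. Let $I_i\subset\{j:X_j\in B_i\}$ be $\cG$-measurable sets with at most $N$ elements, and let $\mathcal S$ be a $\cG$-measurable set of indices $i$. Assume that $a$ is small enough and $n$ large enough. Then, on the event $\{\#\mathcal S\ge n^\gamma\}$, with conditional probability at least $1-\exp(-n^{\gamma/2})$ given $\cG$, some $i\in\mathcal S$ satisfies
\[
|Z_i-D_i|\ge c\Big(1+\frac N{\log n}\Big)^{-1/2}\sum_{j\in I_i}|\omega_j|\,|X_j-x_i| .
\]
The constant $c$ and the thresholds on $a$ and $n$ depend only on $\cM$, $c'$ and $\gamma$.
\end{lemma}

\begin{proof}
Given $\cG$, the sample points are independent. If $X_j=y_{x_i}(w)\in B_i$, the conditional law of $w/|w|$ has a density bounded below with respect to the uniform law on the unit sphere (which is $\{-1,1\}$ when $d=1$). Hence, for $a$ small, the variable
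\[
\theta_j:=\frac{f_i(X_j)-f_i(x_i)}{|X_j-x_i|}=\Big\langle\nabla_\cM f_i(x_i),\frac w{|w|}\Big\rangle+O(a)
\]
is bounded and its conditional variance is bounded below.

We apply Lemma \ref{lem:anti} of the Appendix to the coefficients $\omega_j|X_j-x_i|$, with $L=\lfloor\gamma\log n/(2\log(1/\kappa))\rfloor$. For each $i$, the announced inequality has conditional probability at least $\kappa^L\ge n^{-\gamma/2}$. These events are conditionally independent, since the balls are disjoint. The probability that none occurs is at most $(1-n^{-\gamma/2})^{n^\gamma}\le\exp(-n^{\gamma/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Fix $x_0\in\cM$ and work in the chart $y_{x_0}$. Set
\[
Q(w):=
\begin{cases}
|w|^s+\frac12w_1|w|^{s-1}&\text{if }s\le s_d,\\
|w|^2\,(1+\frac12w_1)&\text{if }s>s_d\text{ and }d\ge2,\\
w^4&\text{if }s>s_d\text{ and }d=1 .
\end{cases}
\]
Let $p$ be the probability density proportional to $\chi Q/J_{x_0}+1-\chi$, and let $f=w_1\chi(w)$. The density vanishes only at $x_0$, and $q_{x_0}=c_pQ$ on $\{|w|\le r_0/2\}$ for a constant $c_p>0$. In the first case, $Q$ is homogeneous of degree $s$ and smooth away from $0$, so $p\in\cH^s$. In the other two cases, $p$ is smooth. We use the event $\Omega_n$ associated with $f_0=f$, and we assume that $k\ge\log^2n$ and that $t$ is below a small constant.

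\medskip
\noindent\textbf{Step I: the bias.} We find a point $x$ such that $R=R_k(x)<r_0$ and
\begin{equation}\label{eq:biaslow}
|\cA_Rf(x)-\cA f(x)|\ge c\,t^{\beta(\sigma)} .
\end{equation}
In the first two cases, take $x=x_0$, where $\cA f(x_0)=0$. In the first case, Proposition \ref{prop:stat} i gives $R\asymp t^{1/(d+s)}$, and
\[
\cA_Rf(x_0)=\frac{c_p}{2R^{d+2}}\int_{|w|<R}w_1^2\,|w|^{s-1}\,\dd w\asymp R^{s-1}\asymp t^{\beta(s)} .
\]
In the second case, the same computation gives $R\asymp t^{1/(d+2)}$ and $\cA_Rf(x_0)\asymp R^2\asymp t^{2/(d+2)}$. Here $\sigma=3+2/d$, and $\beta(\sigma)=2/(d+2)$.

In the third case, $\beta(\sigma)=3/5$. Take $x=y_{x_0}(\xi)$ with $\xi=t^{1/5}$. Since $P(B(x,r))\asymp r(\xi+r)^4$ for $r\le r_0/4$, we have $R\asymp\xi$. Let $\phi=y_{x_0}^{-1}\circ y_x$, the charts being oriented so that $\phi'>0$. Then $\phi(0)=\xi$, $\phi'\asymp1$, and near $0$
\[
G:=(f\circ y_x-f(x))\,q_x=c_p\,(\phi-\xi)\,\phi^4\,\phi' .
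\]
Leibniz's rule gives $G^{(4)}(0)=96\,c_p\,\phi'(0)^5\,\xi+O(\xi^2)$. As $p$ and $f$ are smooth, Lemma \ref{lem:bias} applies with $s=5$, and
\[
\cA_Rf(x)-\cA f(x)=\frac{G^{(4)}(0)}{60}\,R^2+O(R^4)\asymp\xi^3=t^{3/5}.
\]
This proves \eqref{eq:biaslow}.

Write $e_{n,k}:=\sup_x|\AK_{n,k}f(x)-\cA f(x)|$. By Proposition \ref{prop:stat} iii, on $\Omega_n$,
\begin{equation}\label{eq:low1}
e_{n,k}\ge c\,t^{\beta(\sigma)}-Cv_{n,k}.
\end{equation}
Since $v_{n,k}^2/t^2\le\log n/(nt^5)$, we also have
\begin{equation}\label{eq:larget}
v_{n,k}=o(t)\qquad\text{uniformly in }t\ge n^{-1/6}.
\end{equation}
As $\beta(\sigma)<1$, Inequality \eqref{eq:low1} proves the theorem in this range of $t$.

\medskip
\noindent\textbf{Step II: the fluctuations.} Let $t\le n^{-1/6}$. On $\{r_0/4<|w|<r_0/2\}$, both $p$ and $|\nabla_\cM f|$ are bounded below. This region contains at least $c/t\ge n^{1/7}$ disjoint balls $B(x_i,a)$ of radius $a=Ct^{1/d}$ and of mass larger than $2t$. Let $\mathcal S$ be the set of those $i$ for which
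\[
R_k(x_i)<a\qquad\text{and}\qquad R_{\lceil k/2\rceil}(x_i)\ge ct^{1/d}.
\]
This set is $\cG$-measurable. On $\Omega_n$ it contains every $i$, by Proposition \ref{prop:stat} i.

For $i\in\mathcal S$, the variable $\AK_{n,k}f(x_i)$ has the form required in Lemma \ref{lem:fluct}. The weight is $\omega_j=1/(nR_k(x_i)^{d+2})$ on the set $I_i$ of the $k$ neighbors, and zero elsewhere. Moreover,
\[
\sum_{j\in I_i}\omega_j\,|X_j-x_i|\ge\frac{c\,k\,t^{1/d}}{na^{d+2}}\ge c\,t^{-1/d}.
\]
We apply the lemma with $N=k$ and $D_i=\cA f(x_i)$. On $\Omega_n$, outside an event of probability at most $\exp(-n^{1/14})$,
\begin{equation}\label{eq:low2}
e_{n,k}\ge c\sqrt{\frac{\log n}k}\;t^{-1/d}=c\,v_{n,k}.
\end{equation}

\medskip
\noindent\textbf{Step III: conclusion.} The series $\sum_n\big(n^{-2}+n\exp(-n^{1/14})\big)$ converges. Almost surely, for $n$ large, \eqref{eq:low1} and \eqref{eq:low2} thus hold for all the values of $k$ concerned. A suitable convex combination of the two gives the theorem. \hfill$\Box$

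\subsection{Proof of Corollary \ref{cor}}

If $t\le n^{-1/6}$, then $\log n\le6\log(n/k)$. Together with \eqref{eq:larget}, this shows that $v_{n,k_n}$ is bounded by a multiple of the rate in \eqref{eq:GNT}. Under \eqref{eq:condk}, we get $v_{n,k_n}\to0$, and in particular $k_n\ge n^{2/(d+2)}$ for $n$ large. Theorem \ref{th:upper} and the Borel--Cantelli lemma give i.

The term $v_{n,k}$ decreases with $t$ and the term $t^{\beta(\sigma)}$ increases. They are equal when $t^{2\beta(\sigma)+1+2/d}=\log n/n$. Since
\begin{equation}\label{eq:alpha}
\alpha(s)=\frac{\beta(s)}{2\beta(s)+1+2/d}\qquad\text{for all }s>1,
\end{equation}
Theorems \ref{th:upper} and \ref{th:lower} give ii.

If $\beta(\sigma)\ge1/d$, Theorem \ref{th:upper} implies \eqref{eq:GNT}. If $\beta(\sigma)<1/d$, Theorem \ref{th:lower} and \eqref{eq:larget} contradict it for $k_n=\lceil n^{5/6}\rceil$. Now $\beta(\sigma)\ge1/d$ means $\sigma(d-1)\ge2d$. This is impossible for $d=1$. For $d\ge2$ we have $s_d\ge2d/(d-1)$, so it is equivalent to $s\ge2d/(d-1)$. The last assertion of iii follows by taking $s>2$ close to $2$. \hfill$\Box$

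\section{Minimax rate of scale-free Laplacians}\label{sec:minimax}

In this section, the hypotheses of Theorem \ref{th:minimax} are in force. They imply $n^{2/(d+2)}\le k\le n^{1-\varepsilon}$ and $\delta_{n,k}\le1$.

\subsection{Proof of the upper bound}

We remove the terms $b_j$ of Lemma \ref{lem:bias} by Richardson extrapolation. Let $l_0$ be the largest integer less than $(s+1)/2$, so that $l_0=1$ if $s\le3$. Solving a Vandermonde system, choose $\gamma_1,\dots,\gamma_{l_0}$ such that
\[
\sum_l\gamma_l=1,\qquad \sum_l\gamma_l\,l^{2-2j}=0\quad(2\le j\le l_0).
\]
Put $\widehat\cA_{r,n}:=\sum_l\gamma_l\,\cA_{r/l,n}$. By Lemma \ref{lem:bias} and Proposition \ref{prop:stat} ii, on $\Omega_n$ and for $l_0(\log n/n)^{1/d}\le r<r_0$,
\begin{equation}\label{eq:rich}
\|\widehat\cA_{r,n}-\cA\|\le C\bigg(\sqrt{\frac{\log n}{nr^{d+2}}}+r^{s-1}\bigg).
\end{equation}
For $k'\le k$ and $u\in(0,1]$, the operator $\cL f(x):=\widehat\cA_{uR_{k'}(x),n}f(x)$ is the Laplacian of a scale-free rule with $k$ neighbors. We use two choices of $(k',u)$, and write $v=v_{n,k}$.

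Suppose first that $\delta_n^*\le v^{2(s-1)/(d+2s)}$. Take $u=1$, $k'=\min\big(k,\lceil n(\delta_n^*)^{1/\beta(s)}\rceil\big)$ and $t'=k'/n$. If $R_{k'}(x)\ge r_{t'}$, we bound $\cL f(x)$ as in \eqref{eq:trivial} and $\cA f(x)$ by Proposition \ref{prop:det} i. Otherwise we use \eqref{eq:rich}, with $R_{k'}(x)\ge c(t')^{1/d}$. In view of \eqref{eq:alpha},
\[
\|\cL-\cA\|\le C\big(v_{n,k'}+(t')^{\beta(s)}\big)\le C\max(v,\delta_n^*)=C\delta_{n,k}.
\]

Suppose now that $v^{2(s-1)/(d+2s)}<\delta_n^*$. Take $k'=k$ and $u=v^{2/(d+2s)}$, so that $u^{s-1}=\delta_{n,k}\to0$. The window $r=uR_k(x)$ lies between $cut^{1/d}$ and $u\operatorname{diam}(\cM)$. Hence
\[
\sqrt{\frac{\log n}{nr^{d+2}}}\le Cv\,u^{-(d+2)/2}=Cu^{s-1},\qquad r^{s-1}\le Cu^{s-1}.
\]
These bounds also show that $r$ is in the range of \eqref{eq:rich} for $n$ large. This proves Theorem \ref{th:minimax} ii. \hfill$\Box$

\begin{remark}\label{rem:cap}
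With the fixed window $r=(\log n/n)^{1/(d+2s)}$, Inequality \eqref{eq:rich} gives the rate $(\log n/n)^{(s-1)/(d+2s)}$. The same rate is obtained with $k=\lceil nr^d\rceil$ neighbors and the capped window $\min(R_k(x),r)$, which lies in $[cr,r]$. So the homogeneity in Definition \ref{def:rule} cannot be dropped from Theorem \ref{th:minimax}.
\end{remark}

\subsection{Proof of the lower bound}

A scale-free rule cannot tell a neighborhood sampled from the uniform law from a dilated copy of it, sampled at low density. If the rule gives little weight to its closest neighbors, it misses a small odd perturbation of the low density. If it gives them much weight, it fluctuates under the uniform law. The argument combines the two-point method of Le Cam (see \cite[Ch.~2]{Tsy}) with a rescaling in the spirit of Donoho and Low \cite{DL}. The perturbation is taken odd so that it leaves the law of the distances, hence of the weights, exactly unchanged.

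Let $P_0$ be the uniform probability on $\cM$. From now on, $q_x=J_x/\mu(\cM)$ denotes its density in the chart $y_x$. Fix a rule $W$ and set
\[
\delta:=\delta_{n,k},\qquad r:=\delta^{1/(s-1)},\qquad
\lambda^{-d}:=\min\big(1,\,C_1\max(r^s,t)\big),\qquad b:=r/\lambda .
\]
Here $C_1\ge1$ is a constant such that, for $n$ large,
\begin{equation}\label{eq:mass}
P_0\big(B(x,r_0/(2\lambda))\big)\ge2t\qquad\text{for all }x\in\cM .
\end{equation}
Notice that $\lambda\ge1$ and $r^s\le\lambda^{-d}$. The weight given to the closest neighbors is measured by
\[
S_x(\rho):=\sum_{j:\,\rho_j\le b}|W_j(x,\rho)|\,\rho_j^2 .
\]

\medskip
\noindent\textbf{Step I: two densities with the same distances.} Fix $x\in\cM$. In the chart $y_x$, let
\[
\psi(w):=c_1\,\delta\,w_1\,\chi(2w/r),\qquad f_x(w):=c_2\,w_1\chi(w).
\]
The constant $c_2$ is small enough that $f_x\in\cF$. The function $\psi$ is odd and supported in $\{|w|<rr_0/2\}$. It has the form $c_1r^s\psi_0(w/r)$ for a fixed smooth $\psi_0$, so $\|\psi\|_s\le C$. Since $r^s\le\lambda^{-d}$, we can choose $c_1$ such that $|\psi(w)|\le\lambda^{-d}q_x(w/\lambda)$.

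Let $\nu$ be the probability measure proportional to $(1-\chi)\mu$, and let
\[
M_\lambda:=\int\chi(w)\,\lambda^{-d}q_x(w/\lambda)\,\dd w\le1 .
\]
We define two probability measures by
\[
P^\pm:=\Big(\chi(w)\,\lambda^{-d}q_x(w/\lambda)\pm\psi(w)\Big)\,\dd w+(1-M_\lambda)\,\nu .
\]
Their densities $p^\pm$ are smooth, and $\|p^\pm\|_s$ is bounded by a constant depending only on $\cM$ and $s$. We require $\Lambda$ to exceed this constant and $1/\mu(\cM)$. The two densities have the same value at $x$, and their gradients at $x$ differ by $2c_1\delta$ in the first direction. The corresponding operators thus satisfy
\begin{equation}\label{eq:gap}
\cA^+f_x(x)-\cA^-f_x(x)=2c_3\delta,\qquad c_3:=c_0c_1c_2 .
\end{equation}

Take an $n$-sample of $P^+$. Independently for each of its points $y_x(w)$ with $\psi(w)>0$, replace $w$ by $-w$ with probability
\[
\frac{2\psi(w)}{\lambda^{-d}q_x(w/\lambda)+\psi(w)}\le C\lambda^d\,\delta\,|w|\,\ind_{|w|\le r}.
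\]
This moves the mass $2\psi(w)\,\dd w$ from $w$ to $-w$. As $\psi$ is odd, the result is an $n$-sample of $P^-$. By Lemma \ref{lem:chart} ii, no distance to $x$ has changed. The two samples therefore have the same vector $\bR=\bR(x)$ and the same weights.

Let $Z^\pm$ be the two values of $\cL^Wf_x(x)$. A reflection changes $f_x$ by at most $2c_2|w|$. Conditionally on the first sample, we obtain
\begin{equation}\label{eq:coupling}
\E\big[\,|Z^+-Z^-|\ \big|\ \text{first sample}\,\big]
\le C_2\,\delta\,\lambda^d\sum_{j:\,R_j\le r}|W_j(x,\bR)|\,R_j^2
=C_2\,\delta\,S_x(\bR/\lambda),
\end{equation}
where the equality is the homogeneity of $W$. We put $c_4:=c_3/(4C_2)$, which depends neither on $x$ nor on $W$.

\medskip
\noindent\textbf{Step II: the case of small weights.} Assume that for some $x$, the event $\{S_x(\bR(x))\le c_4\}$ has probability at least $1/2$ when the sample has law $P_0$.

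Since $\psi$ is odd, $P^+(B(x,\lambda u))=P_0(B(x,u))$ for all $u\le r_0/(2\lambda)$. Hence the law of $\bR/\lambda$ under $P^+$ and the law of $\bR$ under $P_0$ coincide on $\{\rho:\rho_k<r_0/(2\lambda)\}$. By \eqref{eq:mass} and Chernoff's bound, this set has probability at least $1-e^{-k/4}$. So, under $P^+$, we have $S_x(\bR/\lambda)\le c_4$ with probability at least $1/2-e^{-k/4}$.

By \eqref{eq:coupling} and Markov's inequality, for $n$ large,
\[
\Prob\big(|Z^+-Z^-|\le c_3\delta\big)\ge\tfrac34\big(\tfrac12-e^{-k/4}\big)\ge\tfrac13 .
\]
On this event, \eqref{eq:gap} forces one of the two errors $|Z^\pm-\cA^\pm f_x(x)|$ to be at least $c_3\delta/2$. For one of the densities $p^\pm$, this happens with probability at least $1/6$.

\medskip
\noindent\textbf{Step III: the case of large weights.} Assume now that, under $P_0$, the event $\{S_x(\bR(x))>c_4\}$ has probability larger than $1/2$ for every $x$. We show that the rule fails for the uniform density.

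Choose $a=Ct^{1/d}$ such that every ball of radius $a$ has $P_0$-mass at least $2t$. Choose at least $c/t\ge cn^\varepsilon$ disjoint balls $B(x_i,a)$, and let $b'=\min(a,b)\le1$. Let $\mathcal S$ be the set of those $i$ for which:
\begin{itemize}
\item $R_k(x_i)<a$;
\item $S_{x_i}(\bR(x_i))>c_4$;
\item at most $N:=C_3\,n\,(b')^d$ sample points of $B(x_i,a)$ are within distance $b'$ of $x_i$.
\end{itemize}
This set is $\cG$-measurable. The first condition fails with probability at most $e^{-k/4}$. By Markov's inequality, the third one fails with probability at most $1/20$ if $C_3$ is large. Each $i$ thus belongs to $\mathcal S$ with probability at least $2/5$. It follows that, with probability at least $1/4$, the set $\mathcal S$ contains a fifth of the indices or more, and then $\#\mathcal S\ge n^{\varepsilon/2}$.

For $i\in\mathcal S$, the weights of $\cL^Wf_{x_i}(x_i)$ are $\cG$-measurable. Let $I_i$ index those of the $k$ neighbors of $x_i$ that are within distance $b$. They are within distance $b'$, so $\#I_i\le N$ and
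\[
\sum_{j:\,R_j(x_i)\le b}\big|W_j(x_i,\bR(x_i))\big|\,R_j(x_i)\ge\frac{c_4}{b'} .
\]
We apply Lemma \ref{lem:fluct} with $f_i=f_{x_i}$ and $D_i=\cA f_{x_i}(x_i)$. With probability at least $\frac14(1-o(1))\ge\frac16$,
\begin{equation}\label{eq:final}
\|\cL^W-\cA\|\ge\frac c{b'}\Big(1+\frac{n(b')^d}{\log n}\Big)^{-1/2}
\ge c\min\bigg(1,\sqrt{\frac{\log n}{n(b')^{d+2}}}\bigg).
\end{equation}

Since $\delta\le1$, it remains to check that $\delta^2(b')^{d+2}\le C\log n/n$. If $\delta=v_{n,k}$, this follows from $b'\le Ct^{1/d}$. Otherwise, \eqref{eq:delta} gives both $\delta\le\delta_n^*$ and $\delta\le v_{n,k}^{2(s-1)/(d+2s)}$. We then use $b^d\le C_1r^d\max(r^s,t)$. If $r^s\ge t$,
\[
\delta^2b^{d+2}\le C\delta^2r^{(d+s)(d+2)/d}=C\delta^{1/\alpha(s)}\le C\,\frac{\log n}n .
\]
If $r^s<t$,
\[
\delta^2b^{d+2}\le C\delta^{(d+2s)/(s-1)}\,t^{1+2/d}\le Cv_{n,k}^2\,t^{1+2/d}=C\,\frac{\log n}n .
\]
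The right-hand side of \eqref{eq:final} is therefore at least $c\delta$. Steps II and III cover all rules, and Theorem \ref{th:minimax} is proved. \hfill$\Box$

\appendix

\section{An anti-concentration inequality}

The proof below follows the block argument of Montgomery-Smith \cite{MS} for Rademacher sums.

\begin{lemma}\label{lem:anti}
For every $K\ge1$, there is $\kappa\in(0,1)$ with the following property. Let $(\theta_j)$ be finitely many independent random variables with $|\theta_j|\le K$ and $\operatorname{Var}\theta_j\ge1/K$. Then, for all real numbers $(a_j)$ and $D$, every set of indices $I$ and every integer $L\ge1$,
\[
\Prob\bigg(\Big|\sum_ja_j\theta_j-D\Big|\ge\kappa\Big(1+\frac{\#I}L\Big)^{-1/2}\sum_{j\in I}|a_j|\bigg)\ge\kappa^L .
\]
\end{lemma}

\begin{proof}
Let $(\theta_j')$ be an independent copy of $(\theta_j)$. For a set of indices $T$, put
\[
Y_T:=\sum_{j\in T}a_j(\theta_j-\theta_j'),\qquad \|a\|_T^2:=\sum_{j\in T}a_j^2 .
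\]
The variable $Y_T$ is symmetric, with $\E Y_T^2\ge2\|a\|_T^2/K$ and $\E Y_T^4\le3(2K)^4\|a\|_T^4$. By the Paley--Zygmund inequality, there is $\kappa_1=\kappa_1(K)\in(0,1)$ such that
\[
\Prob\big(Y_T\ge K^{-1/2}\|a\|_T\big)\ge\kappa_1 .
\]

Split $I$ into $L$ blocks, possibly empty, each with at most $1+\#I/L$ elements. For each block $T$, the Cauchy--Schwarz inequality gives $\|a\|_T\ge(1+\#I/L)^{-1/2}\sum_{j\in T}|a_j|$. The sum over the indices outside $I$ is symmetric, hence nonnegative with probability at least $1/2$. By independence, with probability at least $\kappa_1^L/2$,
\[
\sum_ja_j(\theta_j-\theta_j')\ge K^{-1/2}\Big(1+\frac{\#I}L\Big)^{-1/2}\sum_{j\in I}|a_j| .
\]
On this event, one of $|\sum_ja_j\theta_j-D|$ and $|\sum_ja_j\theta_j'-D|$ is at least half of the right-hand side. These two variables have the same law. The lemma follows with $\kappa=\min\big(\kappa_1/4,\,K^{-1/2}/2\big)$.
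\end{proof}

\end{document}
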